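# On second-order convergence rates of approximations by conditional expectations in stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract:**
We consider stochastic linear programs with complete fixed recourse, a compact first-stage set and finite second moments. The change of the optimal value under a change of the distribution is bounded by a coupling cost which charges only for errors in conditional means. This bound implies the known estimates in the Prokhorov and Fortet–Mourier metrics. Its unweighted form equals the largest error over Lipschitz saddle integrands. If a moment of order greater than two is finite, we obtain approximations by conditional expectations over $n$ cells with error $O(n^{-2/s})$. Here $s$ is the dimension of the random constraint data; random costs do not enter the exponent. The cells are Borel sets for nonatomic distributions, while atoms may be divided among cells. The exponent is best possible for approximations of this type when the error is measured uniformly in the first-stage decision.

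## 1. Introduction

We are concerned with the optimal value

$$\varphi(\mu):=\min\Big\{\int_Z g(z,x)\,d\mu \;\Big|\; x\in X_0\Big\} \tag{1.1}$$

of a linear two-stage program, where

$$g(z,x):=c^Tx+\eta(a,b-Ax),\qquad \eta(a,w):=\min\{a^Ty\mid Wy=w,\ y\ge 0\}. \tag{1.2}$$

The set $X_0\subset\mathbb R^m$ is nonempty and compact. The fixed $d\times\bar n$ matrix $W$ has complete recourse, i.e., $\{Wy\mid y\ge0\}=\mathbb R^d$. The random vector $z=(q,v)$ consists of the cost data $q=(a,c)$ and the constraint data $v=(b,A)$. Its distribution $\mu$ is a Borel probability measure on the set $Z\subseteq\mathbb R^r$ of all data with

$$a\in D:=\{a\mid W^Tu\le a\text{ for some }u\}.$$

A classical way of discretizing (1.1) is to divide $Z$ into $n$ cells and to concentrate the mass of each cell at its conditional mean (see [1], [11]). Let $\mu_n$ denote the resulting measure. Estimates of $|\varphi(\mu)-\varphi(\mu_n)|$ are usually derived from continuity properties of $\varphi$ with respect to the Prokhorov metric

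$$\rho(\mu,\nu):=\inf\{\varepsilon>0\mid\mu(S)\le\nu(S^\varepsilon)+\varepsilon\text{ for all Borel sets }S\},$$

where $S^\varepsilon$ is the open $\varepsilon$-neighbourhood of $S$, or to the Fortet–Mourier metric

$$\zeta_2(\mu,\nu):=\sup\Big\{\int_Z f\,d(\mu-\nu)\;\Big|\;|f(z)-f(z')|\le\max\{1,|z|,|z'|\}\,|z-z'|\Big\}.$$

Römisch [18, Theorem 5 and Corollary 6] proved that, for bounded moments of order $2p>2$, the error is of order $\rho^{(1-1/(2p))(1-1/p)}$. Römisch and Wakolbinger [19] raised the exponent to $1-1/p$, and Rachev and Römisch [17] obtained Lipschitz continuity with respect to $\zeta_2$. Later work uses distances or transport costs built from the individual program ([10], [16]).

If $\mu$ has a density, neither $\rho$ nor $\zeta_2$ can decrease faster than $n^{-1/r}$ (Remark 6). Second-order rates are known for integrands with Lipschitz gradient and, in dimension one under assumptions on the density, for Lipschitz convex integrands (see [13]). We know of no such result for (1.1) with a general distribution.

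In this paper the saddle structure of $g$ is used in place of smoothness. We prove the following.

(i) For measures with finite second moments, $|\varphi(\mu)-\varphi(\nu)|$ is at most a constant times a coupling cost $T_1(\mu,\nu)$ (Theorem 7). This implies the above estimates for (1.1). On bounded sets, the unweighted version of the cost is exactly the largest error over normalized recourse problems, for each pair $\mu,\nu$.

(ii) If $\mu$ has a density and a finite moment of order $2p>2$, suitable partitions give $\rho(\mu,\mu_n)\to0$ and $|\varphi(\mu)-\varphi(\mu_n)|=O(\rho(\mu,\mu_n)^2)$ (Corollary 8).

(iii) Under the moment condition alone, the cells can be chosen independently of $X_0$ so that

$$|\varphi(\mu)-\varphi(\mu_n)|=O(n^{-2/s}), \tag{1.3}$$

where $s\ge1$ is the dimension of an affine subspace carrying $(b,A)$ (Theorem 9). The costs may depend on $(b,A)$ in any way. If $\mu$ has atoms, we allow their mass to be divided among cells. No choice of cells gives a better exponent uniformly in $x$, already for simple recourse (Theorem 10).

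The main step is Theorem 3. It provides a finitely-valued conditional expectation $\hat v$ of a bounded random vector $v$ for which the reverse identity $E[\hat v\,|\,v]=v$ holds up to an error of second order. The two identities are known separately as stationarity and dual stationarity of quantizers ([13], [15]).

Several ingredients come from earlier work. Couplings with exact conditional means underlie the bounds for saddle functions in [6] and [12]. For purely convex integrands, Theorem 1(b) reduces to the duality theorem for barycentric transport in [7], which extends a theorem of Strassen [20]. The proof of Theorem 3 uses Minty's change of variables [14] and the fixed point argument for variational inequalities of [9]. The decomposition of the cost space into cones goes back to [21]; a decomposition of this kind is used in [4] to discretize costs exactly when the constraint data have finite support. Partitions which are exact at one prescribed decision are studied in [5], whereas ours serve all decisions at once.

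## 2. Continuity and approximation properties of expectation functionals with saddle integrands

In this section $Z=Q\times V\subseteq\mathbb R^r$ is any product of two nonempty closed convex sets. We write $z=(q,v)$, and $|\cdot|$ is the Euclidean norm. Let $\mathcal P_t(Z)$ be the set of Borel probability measures on $Z$ with finite moment of order $t$, and put

$$M_p(\mu):=\int_Z(1+|z|)^{2p}\,d\mu .$$

For $\gamma\in\{0,1\}$, let $\mathcal F_\gamma$ consist of all $f:Z\to\mathbb R$ which are concave in $q$, convex in $v$, and satisfy

$$|f(q,v)-f(q,\tilde v)|\le(1+|q|)^\gamma|v-\tilde v|,\qquad |f(q,v)-f(\tilde q,v)|\le(1+|v|)^\gamma|q-\tilde q|. \tag{2.1}$$

Such functions are continuous and of order $O((1+|z|)^{1+\gamma})$. For $\mu,\nu\in\mathcal P_{1+\gamma}(Z)$ define

$$\tau_\gamma(\mu,\nu):=\inf E\Big[(1+|q|)^\gamma\,\big|v-E[v'|z]\big|+(1+|v'|)^\gamma\,\big|q'-E[q|z']\big|\Big]. \tag{2.2}$$

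The infimum extends over all couplings, i.e., all pairs of random vectors $z=(q,v)$, $z'=(q',v')$ with distributions $\mu$ and $\nu$. Finally, let

$$T_\gamma(\mu,\nu):=\max\{\tau_\gamma(\mu,\nu),\tau_\gamma(\nu,\mu)\}.$$

For measures carried by $\{|z|\le R\}$ we have $\tau_0\le\tau_1\le(1+R)\tau_0$.

**Theorem 1:**

(a) If $f\in\mathcal F_\gamma$ and $\mu,\nu\in\mathcal P_{1+\gamma}(Z)$, then $\int_Z f\,d(\mu-\nu)\le\tau_\gamma(\mu,\nu)$.

(b) For all $\mu,\nu\in\mathcal P_1(Z)$,

$$\sup_{f\in\mathcal F_0}\int_Z f\,d(\mu-\nu)=\tau_0(\mu,\nu).$$

The supremum is unchanged if $f$ is restricted to the functions

$$f(q,v)=\min_{y\ge0,\ \sum_i y_i=1}\ \max_j\ \sum_i y_i\big(H_{ij}+\langle\theta_i,q\rangle+\langle\xi_j,v\rangle\big), \tag{2.3}$$

where $i,j$ range over finite sets, $H_{ij}\in\mathbb R$, and $|\theta_i|,|\xi_j|\le1$.

**Proof:**

(a) Take any coupling. Jensen's inequality, applied conditionally on $z$ and then on $z'$, gives

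$$E f(q,E[v'|z])\le E f(q,v')\le E f(E[q|z'],v').$$

By (2.1), the left side differs from $Ef(z)$ by at most the expectation of the first term in (2.2). The right side differs from $Ef(z')$ by at most that of the second term.

(b) A function (2.3) is a minimum of functions affine in $q$. For fixed $q$ it is the minimum over $y$ of a function jointly convex in $(y,v)$. It is also 1-Lipschitz in each of $q$ and $v$, so it belongs to $\mathcal F_0$. By (a), it remains to approach $\tau_0(\mu,\nu)$ with such functions.

First let $\mu$ and $\nu$ have finite supports $\{z_j\}$ and $\{z_i'\}$. For a coupling with $\pi_{ij}=P(z'=z_i',\,z=z_j)$, the expectation in (2.2) equals

$$\sum_j\Big|\sum_i\pi_{ij}(v_j-v_i')\Big|+\sum_i\Big|\sum_j\pi_{ij}(q_j-q_i')\Big|=\max_{|\xi_j|,|\theta_i|\le1}\ \sum_{i,j}\pi_{ij}k_{ij},$$

where $k_{ij}:=\langle\xi_j,v_j-v_i'\rangle+\langle\theta_i,q_j-q_i'\rangle$. By the minimax theorem, $\xi_j$ and $\theta_i$ can be fixed so that $\tau_0(\mu,\nu)=\min_\pi\sum\pi_{ij}k_{ij}$. Duality for this transportation problem gives numbers $F_j,G_i$ with

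$$F_j-G_i\le k_{ij},\qquad \sum_j\mu(\{z_j\})F_j-\sum_i\nu(\{z_i'\})G_i=\tau_0(\mu,\nu).$$

Define $f$ by (2.3) with $H_{ij}:=G_i-\langle\theta_i,q_i'\rangle-\langle\xi_j,v_i'\rangle$. Choosing $y_i=1$ shows that $f(z_i')\le G_i$. Choosing the index $j$ in the maximum shows that $f(z_j)\ge\min_i(G_i+k_{ij})\ge F_j$. Hence $\int f\,d(\mu-\nu)\ge\tau_0(\mu,\nu)$.

In general, let $\varepsilon>0$. Choose Borel maps $\sigma,\sigma':Z\to Z$ with finite ranges such that $\int|z-\sigma(z)|\,d\mu\le\varepsilon$ and $\int|z-\sigma'(z)|\,d\nu\le\varepsilon$. Let $\mu^\circ,\nu^\circ$ be the image measures. A coupling $(\pi_{ij})$ of $\mu^\circ,\nu^\circ$ lifts to the coupling

$$\sum_{i,j}\pi_{ij}\ \mu(\,\cdot\mid\sigma=z_j)\otimes\nu(\,\cdot\mid\sigma'=z_i')$$

of $\mu,\nu$. Under it, the conditional law of $\sigma'(z')$ given $z$ depends only on $\sigma(z)$, and that of $\sigma(z)$ given $z'$ only on $\sigma'(z')$. The triangle inequality therefore gives $\tau_0(\mu,\nu)\le\tau_0(\mu^\circ,\nu^\circ)+4\varepsilon$. The function $f$ constructed for $\mu^\circ,\nu^\circ$ is 2-Lipschitz, so $\int f\,d(\mu-\nu)\ge\tau_0(\mu,\nu)-8\varepsilon$. □

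**Corollary 2:**

For $\mu,\nu\in\mathcal P_2(Z)$ and $f\in\mathcal F_1$,

$$\Big|\int_Z f\,d(\mu-\nu)\Big|\le T_1(\mu,\nu)\le6\,\zeta_2(\mu,\nu).$$

If $\mu,\nu\in\mathcal P_{2p}(Z)$ with $p>1$, then also

$$T_1(\mu,\nu)\le4\big(M_p(\mu)^{1/p}+M_p(\nu)^{1/p}\big)\,\rho(\mu,\nu)^{1-1/p}.$$

**Proof:**

The first inequality is Theorem 1(a). Put $Y:=2+|z|+|z'|$. By Jensen's inequality, $T_1\le E[Y|z-z'|]$ for every coupling.

The map $\Psi(z):=(1+|z|)z$ satisfies

$$\langle\Psi(z)-\Psi(z'),z-z'\rangle=\tfrac12Y|z-z'|^2+\tfrac12(|z|+|z'|)(|z|-|z'|)^2 .$$

Together with the triangle inequality, this gives

$$\tfrac12Y|z-z'|\le|\Psi(z)-\Psi(z')|\le3\max\{1,|z|,|z'|\}\,|z-z'|.$$

By the Kantorovich–Rubinstein theorem [2, Section 11.8], the infimum of $E|\Psi(z)-\Psi(z')|$ is the supremum of $\int h\,d(\mu-\nu)$ over all $h$ with $|h(z)-h(z')|\le|\Psi(z)-\Psi(z')|$. It is thus at most $3\zeta_2$, and $T_1\le6\zeta_2$ follows.

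By Strassen's theorem ([20], [2, Section 11.6]) there is a coupling with $P(|z-z'|>\rho)\le\rho$, where $\rho=\rho(\mu,\nu)\le1$. Since $|z-z'|\le Y$ and $Y\ge1$, Hölder's inequality yields

$$E[Y|z-z'|]\le\rho\,EY+(EY^{2p})^{1/p}\rho^{1-1/p}\le2(EY^{2p})^{1/p}\rho^{1-1/p}.$$

Minkowski's inequality gives $(EY^{2p})^{1/p}\le2(M_p(\mu)^{1/p}+M_p(\nu)^{1/p})$. □

We now turn to discrete approximations. Let $z$ have distribution $\mu\in\mathcal P_1(Z)$. A *label* is a finitely-valued random variable $\ell$ defined jointly with $z$. It is specified by the Borel functions $\chi_i(z)=P(\ell=i\,|\,z)$. If $\ell$ has at most $n$ values, we call the distribution $\mu_n$ of

$$\hat z:=E[z\,|\,\ell]$$

an *$n$-cell approximation* of $\mu$. It depends only on the integrals $\int(1,z)\chi_i\,d\mu$.

The theorem of Dvoretzky, Wald and Wolfowitz [3] states that a finite measurable partition of unity can be replaced by the indicators of a measurable partition without changing its integrals with respect to finitely many finite nonatomic measures. Hence, *for nonatomic $\mu$, the $n$-cell approximations are exactly the measures obtained from Borel partitions of $Z$ into at most $n$ sets*, as in [18, (3.4)]. For general $\mu$ the theorem applies to the nonatomic part, so only atoms need be divided.

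**Theorem 3:**

Let $v$ be a random vector with $|v|\le R$ and with values in an affine subspace of dimension $s\ge1$. For every $n\in\mathbb N$ there is a label $\ell$ with at most $n$ values such that $\hat v:=E[v|\ell]$ satisfies

$$E\,\big|v-E[\hat v\,|\,v]\big|\le25\,R\,n^{-2/s}. \tag{2.4}$$

**Proof:**

After subtracting the point of the subspace nearest to the origin and scaling, we may assume that $R=1$ and that $v$ lies in the closed unit ball $U$ of $\mathbb R^s$. Put $h:=5n^{-1/s}$. If $h>1$, a constant label suffices, since $E|v-Ev|\le1$.

Let $h\le1$, and let $\{u_i\}$ be a maximal subset of $2U$ with mutual distances at least $h$. Comparison of volumes shows that it has at most $(1+4/h)^s\le n$ points. By maximality,

$$\psi_i(w):=\frac{(h-|w-u_i|)_+}{\sum_k(h-|w-u_k|)_+}$$

defines a continuous partition of unity on $2U$.

Divide $U$ into finitely many Borel sets $C_j$ of diameter at most $h^2/2$, and discard those of probability zero. Put $\pi_j:=P(v\in C_j)$ and $v_j:=E[v\,|\,v\in C_j]$. With each family $\xi=(\xi_j)$ of vectors in $U$ we associate the label given by

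$$P(\ell=i\,|\,v)=\psi_i(v_j+\xi_j)\qquad(v\in C_j).$$

Write $\pi_{ij}:=\pi_j\psi_i(v_j+\xi_j)$ and

$$\hat v_i(\xi):=\frac{\sum_j\pi_{ij}v_j}{\sum_j\pi_{ij}},\qquad \beta_j(\xi):=v_j-\sum_i\psi_i(v_j+\xi_j)\,\hat v_i(\xi),$$

with $\hat v_i(\xi):=0$ if the denominator vanishes. Then $\hat v=\hat v_i$ on $\{\ell=i\}$, and $E[\hat v|v]=v_j-\beta_j$ on $\{v\in C_j\}$.

The maps $\beta_j$ are continuous. Indeed, $\hat v_i$ is continuous wherever its denominator is positive. Where the denominator is zero, all the continuous factors $\psi_i(v_j+\xi_j)$ vanish, and $|\hat v_i|\le1$ everywhere.

Let $\Pi$ be the metric projection onto $U$. By Brouwer's theorem, the map

$$\xi\longmapsto\big(\Pi(\xi_j+\beta_j(\xi))\big)_j$$

has a fixed point, which we use from now on. It satisfies $\langle\beta_j,u-\xi_j\rangle\le0$ for all $u\in U$, and therefore $\langle\xi_j,\beta_j\rangle=|\beta_j|$.

For each $i$ we have $\sum_j\pi_{ij}(v_j-\hat v_i)=0$. Using this and the inequality $\langle x,y\rangle\le\frac14|x+y|^2$, we find

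$$\begin{aligned}
\sum_j\pi_j|\beta_j|&=\sum_{i,j}\pi_{ij}\langle\xi_j,\ v_j-\hat v_i\rangle\\
&=\sum_{i,j}\pi_{ij}\langle\xi_j+\hat v_i-u_i,\ v_j-\hat v_i\rangle\\
&\le\frac14\sum_{i,j}\pi_{ij}\,|v_j+\xi_j-u_i|^2\ \le\ \frac{h^2}4 .
\end{aligned}$$

The last step holds because $\pi_{ij}=0$ unless $|v_j+\xi_j-u_i|<h$. Since $|v-v_j|\le h^2/2$ for $v\in C_j$, the left side of (2.4) is at most $3h^2/4\le25n^{-2/s}$. □

For unbounded distributions we distribute the cells over dyadic shells, a standard device in the spirit of Pierce's lemma in quantization theory (cf. [8]).

**Lemma 4:**

Let $p>1$, let $s,N,n\in\mathbb N$, and put $\Theta_N:=(4N/(1-2^{1-p}))^2$. There are an integer $J\ge0$ and positive integers $n_j$, $0\le j<J$, with $1+N\sum_jn_j\le n$, such that the sets

$$S_j:=\{z\in Z\mid2^j\le1+|z|<2^{j+1}\},\qquad S_\infty:=\{z\in Z\mid1+|z|\ge2^J\}$$

satisfy, for every $\mu\in\mathcal P_{2p}(Z)$,

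$$\sum_{j<J}4^jn_j^{-2/s}\mu(S_j)+\int_{S_\infty}(1+|z|)^2\,d\mu\le\Theta_NM_p(\mu)\,n^{-2/s}. \tag{2.5}$$

**Proof:**

Put $\lambda:=(1-2^{1-p})/(2N)$ and $t_j:=\lambda n\,2^{-js(p-1)}$. Let $J$ be the first index with $t_J<1$, and put $n_j:=\lfloor t_j\rfloor\ge t_j/2$ for $j<J$. The integer $N\sum_jn_j$ is at most $n/2$, hence at most $n-1$. Since $(2/\lambda)^{2/s}\le\Theta_N$, we have

$$4^jn_j^{-2/s}\le\Theta_N4^{pj}n^{-2/s},\qquad4^{-(p-1)J}\le\Theta_Nn^{-2/s}.$$

Now use $4^{pj}\le(1+|z|)^{2p}$ on $S_j$ and $(1+|z|)^2\le4^{-(p-1)J}(1+|z|)^{2p}$ on $S_\infty$. □

**Corollary 5:**

Let $\mu\in\mathcal P_{2p}(Z)$ with $p>1$. There are $n$-cell approximations $\mu_n$ which converge weakly to $\mu$ and satisfy

$$T_1(\mu,\mu_n)\le100\,\Theta_1M_p(\mu)\,n^{-2/r}\qquad(n\in\mathbb N).$$

**Proof:**

Use Lemma 4 with $s=r$ and $N=1$. On each $S_j$ of positive measure, apply Theorem 3 to the conditional distribution of the whole vector $z$, with $n_j$ label values and $R=2^{j+1}$. Use disjoint sets of values for different shells, and one further value for $S_\infty$. With the Cauchy–Schwarz inequality on $S_\infty$, we obtain

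$$e_n:=E\big[(1+|z|)\,|z-E[\hat z|z]|\big]\le100\sum_{j<J}4^jn_j^{-2/r}\mu(S_j)+\int_{S_\infty}(1+|z|)^2d\mu .$$

Since $E[z|\hat z]=\hat z$, the couplings $(z,\hat z)$ and $(\hat z,z)$ show that $T_1(\mu,\mu_n)\le e_n$. The estimate now follows from (2.5). Weak convergence follows from

$$E|z-\hat z|^2=E\langle z,z-E[\hat z|z]\rangle\le e_n.\qquad\square$$

**Remark 6:**

Let $\mu$ have a Lebesgue density on $\mathbb R^r$. Choose $\varepsilon_0\in\,]0,\frac12[$ such that every set of volume at most $(2\varepsilon_0)^r$ has $\mu$-measure at most $\frac12$. Let the support $F$ of $\nu$ have at most $n$ points, and put $\varepsilon:=\varepsilon_0n^{-1/r}$. Then $S:=Z\setminus F^\varepsilon$ satisfies $\mu(S)\ge\frac12$ and $\nu(S^\varepsilon)=0$. Testing with $S$ and with the distance from $F$, respectively, gives

$$\rho(\mu,\nu)\ge\varepsilon_0n^{-1/r},\qquad\zeta_2(\mu,\nu)\ge\tfrac12\varepsilon_0n^{-1/r}. \tag{2.6}$$

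Along the sequence of Corollary 5, $T_1$ is therefore at most of the order of the *squares* of both metrics.

## 3. An application to linear two-stage programs

We return to (1.1), with $Q=D\times\mathbb R^m$ and $V=\mathbb R^{d(m+1)}$.

A *basis* is a set $B$ of $d$ column indices for which $W_B$ is nonsingular. It is *primal feasible* for $w$ if $W_B^{-1}w\ge0$, and *dual feasible* for $a$ if $W^TW_B^{-T}a_B\le a$. Complete recourse implies that $W$ has rank $d$. By the theory of linear programming, each pair $(a,w)\in D\times\mathbb R^d$ admits a basis with both properties, and every such basis gives $\eta(a,w)=a_B^TW_B^{-1}w$. Put

$$\kappa:=\max\{1,\max_B\|W_B^{-1}\|\},\qquad K:=\max_{x\in X_0}(1+|x|^2)^{1/2},$$

where $\|\cdot\|$ is the operator norm.

The function $\eta$ is concave in $a$ and convex in $w$. The basic primal solution is a supergradient in $a$ of norm at most $\kappa|w|$. The basic dual solution is a subgradient in $w$ of norm at most $\kappa|a|$. Hence

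$$|\eta(a,w)-\eta(a,\tilde w)|\le\kappa|a|\,|w-\tilde w|,\qquad|\eta(a,w)-\eta(\tilde a,w)|\le\kappa|w|\,|a-\tilde a|. \tag{3.1}$$

Since $|b-Ax|\le K|v|$ for $x\in X_0$, it follows that

$$g(\cdot,x)/(\kappa K)\in\mathcal F_1,\qquad|g(z,x)|\le\kappa K(1+|z|)^2\qquad(x\in X_0). \tag{3.2}$$

**Theorem 7:**

(a) For all $\mu,\nu\in\mathcal P_2(Z)$,

$$|\varphi(\mu)-\varphi(\nu)|\le\kappa K\,T_1(\mu,\nu). \tag{3.3}$$

(b) Let $\mu,\nu$ be probability measures on a product $Q'\times V'$ of compact convex parameter sets in Euclidean spaces. Consider all programs (1.1), of arbitrary size, whose cost data depend affinely on a parameter in $Q'$, whose constraint data depend affinely on a parameter in $V'$, and whose integrands belong to $\mathcal F_0$ as functions of these parameters. The supremum of $\varphi(\mu)-\varphi(\nu)$ over these programs equals $\tau_0(\mu,\nu)$.

**Proof:**

We have $\varphi(\mu)-\varphi(\nu)\le\sup_{x\in X_0}\int g(z,x)\,d(\mu-\nu)$. Thus (a) and the upper bound in (b) follow from Theorem 1(a) and (3.2).

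For the lower bound it suffices, by Theorem 1(b), to realize each function (2.3) as an integrand with $A=0$ and $c=0$. Put $\Lambda:=\max_{q\in Q'}|q|+\max_{i,j}|H_{ij}|$, and minimize

$$\sum_iy_i\langle\theta_i,q\rangle+t_+-t_-+\Lambda y_*$$

over nonnegative variables $y_i,y_*,t_\pm,\sigma_j$ subject to

$$t_+-t_--\sum_iH_{ij}y_i-\sigma_j=\langle\xi_j,v\rangle\quad\text{for all }j,\qquad\sum_iy_i-y_*=1.$$

This system is solvable for arbitrary right-hand sides, so recourse is complete. After elimination of $t_\pm$ and $\sigma_j$, the objective is

$$\sum_iy_i\langle\theta_i,q\rangle+\max_j\Big(\sum_iH_{ij}y_i+\langle\xi_j,v\rangle\Big)+\Lambda y_* .$$

By the choice of $\Lambda$, it does not increase when $(y,y_*)$ is replaced by $(y/(1+y_*),0)$. The optimal value is therefore (2.3). As this value is finite, the dual program is feasible. □

By Corollary 2, (3.3) contains Theorem 5 of [18] together with its later improvements in terms of $\rho^{1-1/p}$ and $\zeta_2$. For suitable partitions it gives an exponent which those estimates cannot reach.

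**Corollary 8:**

Let $\mu\in\mathcal P_{2p}(Z)$, $p>1$, have a Lebesgue density. There are Borel partitions of $Z$ into at most $n$ sets, depending only on $\mu$ and $p$, whose conditional-mean measures satisfy $\rho(\mu,\mu_n)\to0$ and

$$|\varphi(\mu)-\varphi(\mu_n)|\le C_1\kappa K\,\rho(\mu,\mu_n)^2\qquad(n\in\mathbb N).$$

The constant $C_1$ depends only on $\mu$ and $p$.

**Proof:**

The measure $\mu$ is nonatomic. Combine Corollary 5, (3.3) and (2.6). □

If the cells may depend on $W$, the cost data can be removed from the exponent.

**Theorem 9:**

Let $\mu\in\mathcal P_{2p}(Z)$ with $p>1$, and let $(b,A)$ lie $\mu$-almost surely in an affine subspace of dimension $s\ge1$. For every $n\in\mathbb N$ there is an $n$-cell approximation $\mu_n$, independent of $X_0$, such that

$$|\varphi(\mu)-\varphi(\mu_n)|\le\sup_{x\in X_0}\Big|\int_Zg(z,x)\,d(\mu-\mu_n)\Big|\le C_2\,K\,M_p(\mu)\,n^{-2/s}. \tag{3.4}$$

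The constant $C_2$ depends only on $W$ and $p$. If $\mu$ is nonatomic, $\mu_n$ arises from a Borel partition of $Z$ into at most $n$ sets.

**Proof:**

*Step 1: cones of linearity.* For $a\in D$ let $\mathcal B(a)$ be the set of bases which are dual feasible for $a$. Let $\mathcal B_1,\dots,\mathcal B_N$ be the distinct sets which occur. Then

$$D_k:=\{a\in D\mid\mathcal B(a)\supseteq\mathcal B_k\}$$

is a closed convex cone. For every $w$, the set $\mathcal B_k$ contains a basis which is primal feasible for $w$. Its basic solution $y_k(w)$ is optimal for all $a\in D_k$, so

$$\eta(a,w)=a^Ty_k(w)\qquad(a\in D_k,\ w\in\mathbb R^d). \tag{3.5}$$

A sufficiently large multiple $a^{(k)}$ of a relative interior point of $D_k$ satisfies $a^{(k)}-a\in D_k$ for all $a\in D_k$ with $|a|\le1$. Put $\alpha:=1+\max_k|a^{(k)}|$. Both $N$ and $\alpha$ depend only on $W$.

*Step 2: one cone and bounded data.* Suppose that $a\in D_k$ and $|z|\le R$ almost surely. Take the label of Theorem 3 for $v=(b,A)$, and let it be conditionally independent of $q$ given $v$. Then $E[\hat v|z]=E[\hat v|v]$.

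Fix $x\in X_0$, and put $w:=b-Ax$ and $\hat w:=E[w|\ell]=\hat b-\hat Ax$. For a bounded Borel function $\tilde a=\tilde a(z)$ with values in $D_k$, define

$$e(\tilde a):=E\eta(\tilde a,w)-E\eta(\tilde a,\hat w).$$

We have $E\hat c=Ec$ and $\hat a\in D_k$. Since $\hat w$ is a function of $\ell$, (3.5) gives $E\eta(\hat a,\hat w)=E\eta(a,\hat w)$. Consequently,

$$Eg(z,x)-Eg(\hat z,x)=e(a).$$

If $|\tilde a|\le\alpha R$, then Jensen's inequality conditional on $z$, followed by (3.1) and (2.4), yields

$$e(\tilde a)\le E\big[\eta(\tilde a,w)-\eta(\tilde a,E[\hat w|z])\big]\le25\,\kappa\alpha KR^2n^{-2/s}. \tag{3.6}$$

This applies both to $\tilde a=a$ and to $\tilde a=Ra^{(k)}-a$. On the other hand, (3.5) and Jensen's inequality conditional on $\ell$ give

$$e(a)+e(Ra^{(k)}-a)=e(Ra^{(k)})\ge0,$$

because $Ra^{(k)}$ is constant. Thus (3.6) bounds $-e(a)$ as well, and

$$|Eg(z,x)-Eg(\hat z,x)|\le25\,\kappa\alpha KR^2n^{-2/s}. \tag{3.7}$$

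*Step 3: the general case.* Apply Lemma 4 with the present $s$ and $N$. On each set

$$S_j\cap\{\mathcal B(a)=\mathcal B_k\}\qquad(0\le j<J,\ 1\le k\le N)$$

of positive measure, apply Step 2 to the conditional distribution, with $n_j$ label values and $R=2^{j+1}$. Use disjoint sets of values for different pieces, and one further value for $S_\infty$. The resulting label has at most $n$ values and does not depend on $x$ or $X_0$.

By (3.2) and Jensen's inequality, $S_\infty$ contributes at most $2\kappa K\int_{S_\infty}(1+|z|)^2d\mu$ to the error. Together with (3.7), this bounds the total error by

$$100\,\kappa\alpha K\sum_{j<J}4^jn_j^{-2/s}\mu(S_j)+2\kappa K\int_{S_\infty}(1+|z|)^2d\mu .$$

Now (2.5) gives (3.4) with $C_2=100\,\kappa\alpha\,\Theta_N$. The last assertion follows from the theorem of [3] quoted in Section 2. □

The exponent in (3.4) cannot be improved, for any $d$, $m$ and $s$.

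**Theorem 10:**

Let $d,m\ge1$ and $1\le s\le d(m+1)$. Let $W=(I,-I)$ and $X_0=[-1,1]^m$. There is a nonatomic measure $\mu$ with compact support and $c=0$, under which $(b,A)$ is uniform on an $s$-dimensional cube, with the following property. For every $n$ and every $n$-cell approximation $\mu_n$, some $x^*\in X_0$ satisfies

$$\int_Zg(z,x^*)\,d(\mu-\mu_n)\ge\frac{n^{-2/s}}{96\,m^2}. \tag{3.8}$$

The same lower bound holds for $\varphi(\mu)-\varphi(\mu_n)$ if $c=0$ is replaced, in both problems, by a suitable constant vector depending on $\mu_n$.

**Proof:**

Let $v=(b,A)$ be uniform on an $s$-dimensional face of the cube

$$b_i,\ \ A_{i1}-1,\ \ A_{ik}\ \in[0,1/m]\qquad(1\le i\le d,\ 2\le k\le m).$$

Put $a_i=a_{d+i}:=2A_{i1}$ and $c:=0$. The support of $\mu$ is convex, so it contains the support of $\mu_n$. On this set

$$g(z,x)=\sum_i2A_{i1}\,|t_i-A_{i1}x_1|,\qquad t_i:=b_i-\sum_{k\ge2}A_{ik}x_k .$$

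For $x\in X_0$ we have $|t_i|\le1\le A_{i1}$. The mean of the $i$-th term over $x_1\in[-1,1]$ is therefore $A_{i1}^2+t_i^2$. Hence the mean of $g(z,\cdot)$ over $X_0$ is the quadratic form

$$\Phi(v):=\sum_i\Big(A_{i1}^2+b_i^2+\frac13\sum_{k\ge2}A_{ik}^2\Big)\ge\frac13|v|^2 .$$

The mean over $X_0$ of $\int g(z,x)\,d(\mu-\mu_n)$ is thus

$$E\Phi(v)-E\Phi(\hat v)=E\Phi(v-\hat v)\ge\tfrac13E|v-\hat v|^2 .$$

Put $\varepsilon:=(2n)^{-1/s}/(2m)$. Since $\hat v$ has at most $n$ values, $P(|v-\hat v|<\varepsilon)\le n(2m\varepsilon)^s=\frac12$. It follows that $E|v-\hat v|^2\ge\varepsilon^2/2\ge n^{-2/s}/(32m^2)$, which proves (3.8).

Finally, choose $-c$ to be a subgradient at $x^*$ of the finite convex function $x\mapsto\int\eta(a,b-Ax)\,d\mu$. Then $x^*$ is optimal for $\mu$ and feasible for $\mu_n$. Hence $\varphi(\mu)-\varphi(\mu_n)$ is at least the left side of (3.8). □

**Remark 11:**

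If $a$ is deterministic, (3.4) holds without dividing atoms, with at most $(r+2)n$ Borel cells.

To see this, first make the label a function of $z$ off the atoms. The assignments of atoms to label values which preserve the $(r+1)n$ numbers $\int(1,z)\chi_i\,d\mu$ form a convex set which is compact in the product topology. Take an extreme point. It divides at most $(r+1)n$ atoms, since otherwise a nontrivial transfer of their masses, possible in both directions, would preserve all these numbers. Make each divided atom a cell of its own, and let $\hat z'$ be the conditional expectation for the resulting partition. Then $\hat z=E[\hat z'|\ell]$, and convexity gives $Eg(\hat z,x)\le Eg(\hat z',x)\le Eg(z,x)$.

For random $a$ we do not know whether the division of atoms can be avoided.

**Remark 12:**

The cells in Corollary 8 and Theorem 9 come from a fixed point theorem. They are not claimed to be convex, nested in $n$, or efficiently computable. Theorem 10 concerns conditional expectations only. Other discretizations can be faster in high dimension, as the usual sampling rate $n^{-1/2}$ is for $s>4$ (cf. [17]). Conditional expectations, in turn, give the guaranteed bound $\varphi(\mu_n)\le\varphi(\mu)$ whenever $a$ is deterministic.

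## References

[1] J.R. Birge and R.J-B Wets, Designing approximation schemes for stochastic optimization problems, in particular for stochastic programs with recourse, Math. Programming Study 27 (1986), 54–102.

[2] R.M. Dudley, Real Analysis and Probability, Cambridge University Press, Cambridge, 2002.

[3] A. Dvoretzky, A. Wald and J. Wolfowitz, Relations among certain ranges of vector measures, Pacific J. Math. 1 (1951), 59–74.

[4] M. Forcier, S. Gaubert and V. Leclère, Exact quantization of multistage stochastic linear problems, SIAM J. Optim. 34 (2024), 533–562.

[5] M. Forcier and V. Leclère, Generalized adaptive partition-based method for two-stage stochastic linear programs: geometric oracle and analysis, Oper. Res. Lett. 50 (2022), 452–457.

[6] K. Frauendorfer, Stochastic Two-Stage Programming, Springer-Verlag, Berlin, 1992.

[7] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, Kantorovich duality for general transport costs and applications, J. Funct. Anal. 273 (2017), 3327–3405.

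[8] S. Graf and H. Luschgy, Foundations of Quantization for Probability Distributions, Springer-Verlag, Berlin, 2000.

[9] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966), 271–310.

[10] R. Henrion and W. Römisch, Problem-based optimal scenario generation and reduction in stochastic programming, Math. Programming 191 (2022), 183–205.

[11] P. Kall and D. Stoyan, Solving stochastic programming problems with recourse including error bounds, Math. Operationsforsch. Statist., Ser. Optimization 13 (1982), 431–447.

[12] D. Kuhn, Aggregation and discretization in multistage stochastic programming, Math. Programming 113 (2008), 61–94.

[13] V. Lemaire, T. Montes and G. Pagès, New weak error bounds and expansions for optimal quantization, J. Comput. Appl. Math. 371 (2020); arXiv:1903.10330.

[14] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341–346.

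[15] G. Pagès and B. Wilbertz, Intrinsic stationarity for vector quantization: foundation of dual quantization, SIAM J. Numer. Anal. 50 (2012), 747–780.

[16] N. Peyrouset and B. Tran, Stability of two-stage stochastic programs under problem-dependent costs, arXiv:2603.08087 (2026).

[17] S.T. Rachev and W. Römisch, Quantitative stability in stochastic programming: the method of probability metrics, Math. Oper. Res. 27 (2002), 792–818.

[18] W. Römisch, On convergence rates of approximations in stochastic programming, Humboldt-Universität Berlin, Sektion Mathematik.

[19] W. Römisch and A. Wakolbinger, Obtaining convergence rates for approximations in stochastic programming, in: Parametric Optimization and Related Topics, Akademie-Verlag, Berlin, 1987, 327–343.

[20] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965), 423–439.

[21] D.W. Walkup and R.J-B Wets, Lifting projections of convex polyhedra, Pacific J. Math. 28 (1969), 465–475.
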